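# Limits of Learning a Metric for the Positives: Matching Error Bounds for Nearest Neighbors on Separable Imbalanced Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The **MLFP** algorithm of Viola *et al.* [2020] handles imbalanced data with a $k$-nearest neighbor rule that uses a learned Mahalanobis distance to the positives and the Euclidean distance to the negatives. We determine how accurate such a rule can be, whatever algorithm chooses the matrix. We fix an odd $k$ and the dimension $q$. The classes are noise-free, have densities bounded above and below, and meet along a regular boundary that involves $s\ge2$ features. Over an explicit range of false negative rates, we prove a lower bound on the false positive rate that holds for all matrices simultaneously. A diagonal matrix attains it up to constants. With $m_-$ negatives and $m_-^\theta$ positives, this gives the exact exponent of the best balanced error. The best **MLFP** matrix is polynomially better than every Mahalanobis metric shared by both classes if $\theta<s/q$, and polynomially worse than the best such metric if $\theta>s/q$. Its error can also grow polynomially with the number of positives. A Gaussian kernel removes this last defect.

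## 1 Introduction

In fraud detection and medical screening, negative examples are abundant and positive ones are rare. A nearest neighbor classifier then misses many positives, because a query near the class boundary usually finds a negative first. Viola *et al.* [2020] proposed a geometric remedy, **MLFP**. It learns a *Positive Semi Definite* (PSD) matrix $\mathbf M$ with $\lambda_{\max}(\mathbf M)\le1$ and applies it only to the distances between the query and the positives. We call such a metric *one-sided*.

These authors show that the constraint on $\lambda_{\max}$ can only remove false negatives (FN) and add false positives (FP), and they argue that the exchange is favorable when negatives are plentiful. Three questions remain: (i) what is the best possible rate of exchange? (ii) when is a one-sided metric better than a metric applied to both classes? (iii) when is a matrix better than a single scaling factor?

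In this paper, we answer these questions for a fixed $k=2r-1$ and two noise-free classes in $[0,1]^q$, with densities bounded above and below and a regular boundary involving $s\ge2$ features. Suppose for instance that $s=q$, with $m_+$ positives and $m_-$ negatives. Over the range specified in Section 4, the best achievable pairs of error rates satisfy

$$\mathrm{FP}\times\mathrm{FN}^{\,rq+1}\ \asymp\ m_+^{-1/q}\,m_-^{-r-1/q}.$$

The lower bound holds for every distribution of the model and for all matrices at once. It therefore covers any loss, regularizer or tuning procedure, and even an oracle that knows both the sample and the distribution.

When $m_+$ is a power of $m_-$, we deduce three facts about the balanced error. First, the best **MLFP** matrix improves on the exponent of shared metrics exactly when $m_+$ is polynomially smaller than $m_-^{s/q}$, which quantifies "few positives". Second, under polynomial imbalance, a matrix improves on the exponent of a scalar exactly when some features are irrelevant. Third, more positives can hurt. In the plane with $k=1$, the best error is close to $m_-^{-1/2}$ when $m_+$ is a very small power of $m_-$. It rises to $m_-^{-2/5+o(1)}$ at $m_+=m_-^{1/5}$, and returns to order $m_-^{-1/2}$ at $m_+=m_-$.

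Section 2 reviews earlier work and Section 3 sets up the problem. The bounds are stated in Section 4 and used in Section 5 to compare families of metrics. Complete proofs are given in the Supplementary Material.

## 2 Related Work

A PSD matrix $\mathbf M$ defines the Mahalanobis distance

$$d_{\mathbf M}(x,x')^2=(x-x')^T\mathbf M(x-x').$$

Algorithms such as **LMNN** [Weinberger and Saul, 2009] and its imbalanced counterpart **ImbML** [Gautheron *et al.*, 2019] use one matrix for both classes. We call this a *shared* metric.

Class-dependent distances appear in Barandela *et al.* [2003], whose rule amounts to multiplying the distances to the positives by $(m_+/m_-)^{1/q}$. The **$\gamma k$-NN** algorithm [Viola *et al.*, 2019] tunes this factor, and **MLFP** replaces it by a matrix. Both papers show that the two errors move in opposite directions, and both compare their decay for a neighborhood of fixed radius. The **MLFP** paper also gives a stability analysis of its triplet loss. Neither gives a lower bound on the achievable error.

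Statistical analyses of nearest neighbors under imbalance include Hang *et al.* [2021], Singh and Khim [2022] and Aghbalou *et al.* [2024]. They resample the data or reweight the votes, keep one metric for both classes, and assume a smooth regression function.

The closest rates come from set estimation. With one homogeneous sample of intensity $n$, the Euclidean 1NN rule is the Voronoi approximation of a set, whose error has order $n^{-1/q}$ [Heveling and Reitzner, 2009; Reitzner *et al.*, 2012]. This corresponds to the case $k=1$, $m_+=m_-$, $\mathbf M=\mathbf I$ of our problem. Our regularity assumption is borrowed from this literature [Lachièze-Rey and Vega, 2015]. The idea of locating anomalies from the normal class alone is due to Devroye and Wise [1980]. Finally, it is classical that the 1NN error need not decrease with the sample size [Devroye *et al.*, 1996]. Here the increase is polynomial and survives optimization of the metric.

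To our knowledge, no earlier work identifies the optimal trade-off for one-sided metrics, even for a scalar factor.

## 3 One-Sided Metrics for Imbalanced Data

Fix integers $2\le s\le q$ and $k=2r-1$. Let $A_+\subset(0,1)^s$ be compact with nonempty interior, and let $A_-=[0,1]^s\setminus A_+$. The classes occupy the regions $\Omega_\pm=A_\pm\times[0,1]^{q-s}$ of $\Omega=[0,1]^q$, so the last $q-s$ features are irrelevant to the label. We use two assumptions, with a constant $\kappa\ge1$.

**(H1)** The law $P_\pm$ of each class is carried by $\Omega_\pm$, where it has a density between $1/\kappa$ and $\kappa$.

**(H2)** For both signs, all $x\in A_\pm$ and all $0<\rho\le1$,

$$\operatorname{vol}_s\big(A_\pm\cap B(x,\rho)\big)\ge\rho^s/\kappa,\qquad \operatorname{vol}_s\{y\in A_\pm:\operatorname{dist}(y,A_\mp)\le\rho\}\le\kappa\rho .$$

Every convex body $A_+\subset(0,1)^s$ satisfies (H2) for some $\kappa$. The lower bounds need only (H1).

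The training sets $S_+$ and $S_-$ are independent *i.i.d.* samples from $P_+$ and $P_-$, of sizes $r\le m_+\le m_-$, with $m_-\ge2$. The positive constants $c,C$ depend only on $q,r,\kappa$ and $A_+$, and may change from line to line.

### 3.1 Problem Formulation

Let $G_{\mathbf M}(x)$ be the $r$-th smallest $d_{\mathbf M}$-distance from $x$ to $S_+$. Let $D(x)$ be the $r$-th smallest Euclidean distance from $x$ to $S_-$. With ties resolved in favor of the positives, the majority vote among $k$ neighbors is positive exactly when $G_{\mathbf M}(x)\le D(x)$. Given the sample, the error rates are

$$\mathrm{FN}(\mathbf M)=P_+(G_{\mathbf M}>D),\qquad \mathrm{FP}(\mathbf M)=P_-(G_{\mathbf M}\le D).$$

Three lengths govern the problem:

$$a=m_+^{-1/s},\qquad h=m_+^{-1/q},\qquad b=m_-^{-1/q}.$$

They are the spacings of the positives in the relevant features, of the positives in the whole space, and of the negatives. Note that $a,b\le h$. We study three families of one-sided metrics. For a target FN rate $t\in[b,h]$, each has a *width* $w(t)\in[a,h]$.

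| Family | Matrices | $w(t)$ |
|---|---|---|
| Scalar (**$\gamma k$-NN**) | $\gamma^2\mathbf I$ with $0\le\gamma\le1$ | $h$ |
| Constrained (**MLFP**) | PSD with $\lambda_{\max}(\mathbf M)\le1$ | $\max(a,t)$ |
| Unconstrained | all PSD matrices | $a$ |

For each family, define

$$\Phi(t)=w(t)\Big(\frac bt\Big)^{rq+1},\qquad \nu(t)=m_+\,w(t)\Big(\frac bt\Big)^{(r-1)q+1}.\tag{1}$$

### 3.2 On the Origin of the False Positives

The following picture explains (1) and is not used in the proofs. To reach an FN rate $t$, the $d_{\mathbf M}$-balls of radius $t$ around the positives must cover most of their class. Each ball then has volume about $1/m_+$ or more, which forces a width of about $w(t)$ or more in some relevant direction.

A negative query has $D(x)\approx b$. It is misclassified when it lies in $r$ of these balls shrunk by the factor $b/t$. This happens with probability about $(b/t)^{rq}$ in a layer of thickness $w(t)\,b/t$, which gives $\Phi(t)$. The quantity $\nu(t)$ counts the groups of $r$ positives responsible for these errors. When there are many such groups, no matrix avoids them. When $\nu(t)$ is small, there are usually none.

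## 4 Theoretical Analysis

### 4.1 Lower Bound

Our main result applies to all matrices on a single event, so the matrix may depend on the sample in any way.

**Theorem 1.** *Assume (H1). With probability at least $1-1/m_-$, the following holds for each of the three families. For every $t\in[b,h]$ with $\nu(t)\ge C\ln m_-$ and every matrix $\mathbf M$ of the family,*

$$\mathrm{FN}(\mathbf M)\ge c\,t\qquad\text{or}\qquad \mathrm{FP}(\mathbf M)\ge c\,\Phi(t).$$

*The bound for the unconstrained family also holds when an arbitrary seminorm measures the distances to the positives.*

The difficulty is that the balls of $d_{\mathbf M}$ may be very elongated, aligned with the boundary and adapted to the sample. The proof constructs a measure on the translates of an ellipsoid that the two classes cut exactly in half. This construction needs no smoothness of the boundary.

### 4.2 Matching Guarantees

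For $t\in[b,h]$, write $w=w(t)$, define $w'$ by $m_+w^sw'^{\,q-s}=1$, and set

$$\mathbf M_t=t^2\operatorname{diag}\big(w^{-2}\,\mathbf I_s,\ w'^{-2}\,\mathbf I_{q-s}\big).$$

The second block is absent when $s=q$. Since $h\le w'\le1$, with $w'=h$ when $w=h$, the matrix $\mathbf M_t$ belongs to the family under consideration.

**Theorem 2.** *Assume (H1) and (H2). For each family and every $t\in[b,h]$,*

$$\mathbb E\,\mathrm{FN}(\mathbf M_t)\le C\,t,\qquad \mathbb E\,\mathrm{FP}(\mathbf M_t)\le C\,\Phi(t),$$

$$\mathbb P\big[\mathrm{FP}(\mathbf M_t)>0\big]\le C\,\nu(t)(\ln m_-)^r+1/m_-.$$

Thus, wherever $\nu(t)\ge C\ln m_-$, the curve $(t,\Phi(t))$ is the optimal trade-off up to constant factors on both axes. Wherever $\nu(t)\ll(\ln m_-)^{-r}$, false positives can be avoided altogether with high probability. We do not determine the trade-off between these two values of $\nu$.

The theorems also give the cost of the constraint $\lambda_{\max}(\mathbf M)\le1$. It multiplies $\Phi(t)$ by $\max(1,t/a)$, a factor that equals $1$ when all features are relevant.

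For comparison, consider the shared rule, in which $D$ is also computed with $d_{\mathbf M}$. For $\mathbf M=0$, this rule always predicts the positive class.

**Theorem 3.** *Assume (H1) and $m_+a\ge C\ln m_-$. With probability at least $1-1/m_-$, every nonzero shared PSD matrix has $\mathrm{FN}\ge c\,a$. If (H2) also holds, the shared matrix $\operatorname{diag}(\mathbf I_s,0)$ has $\mathbb E\,\mathrm{FN}\le Ca$ and $\mathbb E\,\mathrm{FP}\le Ca\,m_+/m_-$.*

Additional negatives therefore cannot improve the order of the best FN rate of a nonzero shared metric.

## 5 Comparison of the Methods

### 5.1 Setup

Fix $0<\theta\le1$, take $m_+=\lfloor m_-^\theta\rfloor$ and let $m_-\to\infty$. We consider the balanced error $\mathrm{FN}+\mathrm{FP}$ and the F-Measure at the training class proportions,

$$F_1=\frac{2m_+(1-\mathrm{FN})}{2m_+-m_+\mathrm{FN}+m_-\mathrm{FP}}.$$

A family has *exponent* $\beta$ for a loss if the infimum of that loss over the family, taken after seeing the sample, is $m_-^{-\beta+o(1)}$ in probability. Larger exponents are better. Define

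$$g_s(\theta)=\max\left\{0,\ \min\left\{\frac{\theta\,(1-1/s)}{(r-1)q+1},\ \frac{1/q-\theta/s}{rq+2}\right\}\right\}.\tag{2}$$

### 5.2 Results

**Theorem 4.** *Assume (H1) and (H2). The exponents for the balanced error are as follows.*

| Family | Exponent |
|---|---|
| Shared | $\theta/s$ |
| Scalar (**$\gamma k$-NN**) | $1/q-g_q(\theta)$ |
| Constrained (**MLFP**) | $1/q-g_s(\theta)$ |
| Unconstrained, for $\theta\le s/q$ | $1/q-g_s(\theta)$ |

*The rate is exact up to constant factors, in probability, in the first row and whenever the second term of the minimum in (2) is strictly the smaller one.*

*If $s=q$, the exponent for $1-F_1$ is $\theta/q$ for shared metrics. For all three one-sided families it is*

$$\frac1q-\min\left\{\frac{\theta\,(1-1/q)}{(r-1)q+1},\ \frac{(q+1)(1-\theta)}{q\,(rq+2)}\right\}.$$

For $\theta<s/q$, the best **MLFP** matrix beats every shared metric by a power of $m_-$, which supports the design of Viola *et al.* [2020]. For $\theta>s/q$, the order is reversed. The balanced error of the **MLFP** family then stays at order $m_-^{-1/q}$, a rate that depends on all the irrelevant features.

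For $\theta<1$, we have $g_s(\theta)<g_q(\theta)$ exactly when $s<q$. A matrix thus improves on the exponent of a scalar exactly when some features are irrelevant. On the decreasing branch of $g_q$, the proof gives the rate-optimal scalar explicitly:

$$\gamma=(m_+/m_-)^{\frac1q\cdot\frac{rq+1}{rq+2}}.$$

This contraction is slightly weaker than that of Barandela *et al.* [2003].

The function $g_s$ first increases and then decreases, with a peak below $1/(q(rq+2))$. On the increasing branch, more positives make the best achievable error polynomially worse. They fall closer to the boundary, and one matrix cannot limit their influence while extending that of the others. Indeed, for $0<\theta<s/q$, discarding all but $r$ positives beats every matrix applied to the full sample. This follows from Theorem 2 with $m_+=r$ and $t=b(\ln m_-)^{r+1}$.

Viola *et al.* [2020] suggest kernelizing their method. Even a fixed kernel removes the penalty $g_s$.

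**Proposition 1.** *Assume (H1) and (H2), and let $\tau=C_0(\ln m_-/m_-)^{1/q}$ for a large enough constant $C_0$. Measure the distances to the positives by the Gaussian kernel distance*

$$d_\tau(x,x')=\tau\sqrt{2-2\exp\big(-\|x-x'\|^2/(2\tau^2)\big)}\ \le\ \|x-x'\|.$$

*Then $\mathrm{FN}+\mathrm{FP}\le C\tau$ with probability at least $1-1/m_-$, for every $m_+\ge r$.*

This rule is essentially the estimator of Devroye and Wise [1980], and its analysis is elementary. The separation comes from Theorem 1: for $0<\theta<s/q$, no matrix or seminorm applied to the full positive sample comes within a logarithmic factor of this rate.

## 6 Conclusion

For noise-free classes with a regular boundary, fixed $k$ and fixed dimension, we have found the exact exponent of the best balanced error in the **MLFP** family. It shows when a one-sided metric should be preferred to a shared one. It also reveals a penalty at intermediate sample sizes that no choice of matrix avoids.

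Two questions remain. First, our upper bounds use explicit matrices that require knowing the relevant features, and we do not claim that the triplet objective of **MLFP** finds them. Second, the advantage of one-sided metrics established here relies on the absence of negatives inside the positive region. It would be useful to know how much label noise it tolerates.

---

# Supplementary Material

## A Notations and Tools

Let $\pi:\mathbb R^q\to\mathbb R^s$ keep the first $s$ coordinates, and let $B$ be the closed unit ball of $\mathbb R^q$. All ellipsoids are closed, nondegenerate and centered at the origin. For an ellipsoid $K$ and a unit vector $e\in\mathbb R^s$, put

$$\ell_e(K)=\max\{\ell:\ell e\in\pi(K)\}.$$

We use the following standard facts.

**Chernoff bounds.** Let $X$ be a sum of random variables with values in $[0,\eta]$.

- If they are independent and $\mathbb EX\le z$, then $\mathbb P[X\ge2z]\le\exp(-z/(3\eta))$.
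- If they are negatively associated and $\mathbb EX\ge z$, then $\mathbb P[X\le z/2]\le\exp(-z/(8\eta))$.

Independent variables are negatively associated. So are the numbers of points of an *i.i.d.* sample in disjoint sets, and this is preserved when a nondecreasing function is applied to each of them [Dubhashi and Ranjan, 1998].

**Binomial bounds.** If $X\sim\mathrm{Bin}(N,x)$ and $N\ge r$, then

$$c\min(1,Nx)^r\le\mathbb P[X\ge r]\le(Nx)^r,\qquad \mathbb P[X<r]\le C\exp(-cNx).\tag{3}$$

For the first inequality, reduce by monotonicity to $Nx\le1/2$, where $\mathbb P[X=r]\ge(Nx/r)^r/2$. The other two follow from the union bound and the Chernoff bound.

**John's theorem.** For every seminorm $|\cdot|$ on $\mathbb R^q$, there is a PSD matrix $\mathbf M$ with $d_{\mathbf M}(x,x')\le|x-x'|\le\sqrt q\,d_{\mathbf M}(x,x')$ for all $x,x'$.

## B Lower Bound

### B.1 Preliminary Results

Fix $o\in\mathbb R^s$ and $0<\rho_0\le1/4$ such that $B(o,2\rho_0)\subset A_+$ and the $2\rho_0$-neighborhood of $A_+$ lies in $[0,1]^s$.

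**Lemma 1.** *Let $E\subset\rho_0B$ be an ellipsoid and let $e\in\mathbb R^s$ be a unit vector. Let $\Gamma$ be the set of points $y$ such that $y+E\subset\Omega$ and each of $\Omega_+,\Omega_-$ contains half the volume of $y+E$. There is a probability measure $\sigma$ on $\Gamma$ such that, for every ellipsoid $K$ and every $z\in\mathbb R^q$,*

$$\sigma(z+K)\le C\operatorname{vol}(K)/\ell_e(K).\tag{4}$$

*Proof.* For $x\in\mathbb R^s$, let $\varphi(x)$ be the proportion of vectors $v\in E$ with $x+\pi v\in A_+$. This function is continuous, as the convolution of a bounded function with a probability density.

Let $\xi\in\mathbb R^s$ be orthogonal to $e$, with $\|\xi\|\le\rho_0$. The function $f\mapsto\varphi(o+\xi+fe)$ equals $1$ at $f=0$ and vanishes for large $f$. Let $f(\xi)$ be the first $f\ge0$ at which it equals $1/2$. The map $\xi\mapsto f(\xi)$ is lower semicontinuous, hence measurable.

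Draw $\xi$ uniformly from this $(s-1)$-dimensional disc, and independently draw $\zeta$ uniformly from $[1/4,3/4]^{q-s}$. Let $\sigma$ be the law of

$$Y=\big(o+\xi+f(\xi)e,\ \zeta\big).$$

Since $\varphi(\pi Y)=1/2$, the point $\pi Y$ is within $\rho_0$ of $A_+$. Hence $Y+E\subset\Omega$ and $Y\in\Gamma$.

To prove (4), choose $v\in K$ with $\pi v=\ell_e(K)e$, and let $U$ be uniform on $[0,1]$ and independent of $Y$. Consider $Y+Uv$. The component of its projection orthogonal to $e$ is uniform on a disc of radius $\rho_0$. Given that component, its coordinate along $e$ is uniform on an interval of length $\ell_e(K)$. Given both, its last $q-s$ coordinates are uniform on a cube of side $1/2$. So $Y+Uv$ has density at most $C/\ell_e(K)$. Finally, $Y\in z+K$ implies $Y+Uv\in z+2K$, which gives (4). □

The next lemma produces both kinds of error. Let $T$ be one of the two samples, of size $N$. Let $T'$ be the other one, with size $N'$, law $P'$ and region $\Omega'$. For ellipsoids $E,K$ and a unit vector $e$, define

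$$W(E,K)=\{x\in\Omega':\ |T\cap(x+4E)|\ge r\ \text{ and }\ T'\cap(x+K)=\emptyset\},$$

$$p=\min(1,N\operatorname{vol}E)^r,\qquad u=\ell_e(E),\qquad \Lambda=p\,\min\left\{\frac{u}{\operatorname{vol}E},\ \frac{\max(u,\ell_e(K))}{\operatorname{vol}K}\right\}.$$

Set $c_0=3^{-q}/(4\kappa)$.

**Lemma 2.** *Assume (H1). With probability at least $1-1/m_-$, the inequality*

$$\operatorname{vol}W(E,K)\ge c\,p\,u\tag{5}$$

*holds simultaneously for both choices of $T$ and all $E,K,e$ such that: all semi-axes of $E$ and $K$ lie in $[m_-^{-2},\sqrt{2q}]$; $E\subset\rho_0B$; $N'\operatorname{vol}K\le c_0$; and $\Lambda\ge C\ln m_-$.*

*Proof.* We first fix $T,E,K,e$ with $E\subset\rho_0B$ and $N'\operatorname{vol}K\le1/(4\kappa)$, and show that (5) fails with probability at most $2\exp(-c\Lambda)$. Take $\Gamma$ and $\sigma$ from Lemma 1.

**Step 1: many translates of $E$ contain $r$ points of $T$.** Choose a maximal family $y_1,\dots,y_J\in\Gamma$ whose translates $y_i+E$ are disjoint. It is finite because these translates lie in $\Omega$. By maximality, $\Gamma$ has a measurable partition into sets $\Gamma_i\subset y_i+2E$. By (4), $\sigma(\Gamma_i)\le C\operatorname{vol}(E)/u$.

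Each $y_i+E$ has probability at least $\operatorname{vol}(E)/(2\kappa)$ under the law of $T$. By (3), it contains at least $r$ points of $T$ with probability at least $cp$. Let $\Gamma^*$ be the union of the $\Gamma_i$ for which this happens. Then $\sigma(\Gamma^*)$ is a sum of negatively associated variables with mean at least $cp$. Therefore

$$\sigma(\Gamma^*)\ge cp\tag{6}$$

except with probability $\exp(-cpu/\operatorname{vol}E)$.

**Step 2: the sample $T'$ leaves much of the resulting region uncovered.** Condition on a sample $T$ satisfying (6). Let $Y\sim\sigma$, let $Z$ be independent and uniform on $E$, and define the measure

$$\mu(Q)=\mathbb P[\,Y\in\Gamma^*,\ Y+Z\in Q\cap\Omega'\,].$$

By the definition of $\Gamma$, its total mass is $\|\mu\|=\sigma(\Gamma^*)/2\ge cp$. If $Y\in\Gamma_i$, then $y_i+E\subset Y+Z+4E$. So $\mu$ is carried by the points $x\in\Omega'$ with $|T\cap(x+4E)|\ge r$.

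By (4), the density of $\mu$ at $x$ is at most $\sigma(x+E)/\operatorname{vol}E\le C/u$. Conditioning on $Z$ also gives $\mu(z+K)\le\sup_{z'}\sigma(z'+K)$. These two bounds and (4) yield, for every $z$,

$$\mu(z+K)\le\eta:=\frac{C\operatorname{vol}K}{\max(u,\ell_e(K))}.$$

The variables $\mu(z+K)$, for $z\in T'$, are independent. By Fubini's theorem and the symmetry of $K$, their sum has mean

$$N'\int P'(x+K)\,d\mu(x)\le N'\kappa\operatorname{vol}(K)\,\|\mu\|\le\|\mu\|/4.$$

Except with probability $\exp(-\|\mu\|/(12\eta))$, the sum is at most $\|\mu\|/2$. In that case $\mu(W(E,K))\ge\|\mu\|/2\ge cp$, and the bound on the density of $\mu$ gives (5). The two failure probabilities add up to at most $2\exp(-c\Lambda)$.

**Step 3: uniformity.** Let $F=VB$ be an ellipsoid with semi-axes in $[m_-^{-2},\sqrt{2q}]$. Round the entries of $V$ to the nearest multiples of $m_-^{-2}/q$, obtaining $V'$. Then $\|V^{-1}V'-\mathbf I\|_{\rm op}\le1/2$, so $F/2\subset V'B\subset3F/2$. The ellipsoids $F^-=\frac23V'B$ and $F^+=2V'B$ satisfy

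$$F/3\subset F^-\subset F\subset F^+\subset3F,$$

and range over a deterministic family of size at most $m_-^C$.

Replacing $(E,K)$ by $(E^-,K^+)$ can only shrink $W$, and changes $p,u,\Lambda$ by at most constant factors. Moreover, $E^-\subset\rho_0B$ and $N'\operatorname{vol}K^+\le1/(4\kappa)$.

Fix a large constant $C'$. For each rounded pair, the directions $e$ with $\Lambda\ge C'\ln m_-$ form a compact set. If it is nonempty, apply Steps 1 and 2 to a direction in it that maximizes $\ell_e(E^-)$. This gives (5) for every direction in the set. A union bound over the rounded pairs and the two choices of $T$ completes the proof. □

### B.2 Proof of Theorem 1

We work on the event of Lemma 2, and the rest of the argument is deterministic. Fix a constant $\varepsilon>0$ such that

$$\varepsilon\le\frac1{8\sqrt q},\qquad \varepsilon\sqrt{2q}\le\rho_0,\qquad \operatorname{vol}(\varepsilon B)\le c_0.$$

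For a PSD matrix $\mathbf M$ and $\tau>0$, define the ellipsoid

$$H(\tau)=\Big\{v:\ \frac{v^T\mathbf Mv}{\tau^2}+\frac{\|v\|^2}{2q}\le1\Big\}\subset\sqrt{2q}\,B.$$

Since $\Omega$ has diameter $\sqrt q$, for all $x,z\in\Omega$ and $\lambda>0$,

$$z-x\in\lambda H(\tau)\ \Rightarrow\ d_{\mathbf M}(x,z)\le\lambda\tau,\qquad z-x\notin H(\tau)\ \Rightarrow\ d_{\mathbf M}(x,z)>\tau/2.\tag{7}$$

We modify the semi-axes $\alpha_i$ of $H(t)$ to obtain an ellipsoid $K\subset\sqrt{2q}\,B$ of volume exactly $c_0/m_+$.

- **Case 1:** $\operatorname{vol}H(t)\le c_0/m_+$. Replace each $\alpha_i$ by $\max(\alpha_i,\lambda)$, so that $K\supset H(t)$.
- **Case 2:** $\operatorname{vol}H(t)>c_0/m_+$. Replace each $\alpha_i$ by $\min(\alpha_i,\lambda)$, so that $K\subset H(t)$.

In both cases a suitable $\lambda\le\sqrt{2q}$ exists by continuity. In Case 2, the inclusion $K\subset\lambda B$ gives $\lambda\ge ch\ge ct$.

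Choose $e$ to maximize $\ell_e(K)$. We claim that

$$\ell_e(K)\ge c\,w(t).\tag{8}$$

Indeed, $K$ lies in the product of an $s$-dimensional ball of radius $\ell_e(K)$ and a $(q-s)$-dimensional ball of radius $\sqrt{2q}$. Comparing volumes gives $\ell_e(K)\ge ca$. If $\mathbf M$ is scalar, then $K$ is a ball and $\ell_e(K)\ge ch$. If $\lambda_{\max}(\mathbf M)\le1$, then every $\alpha_i$ is at least $t/\sqrt2$, so every semi-axis of $K$ is at least $ct$. This proves (8) for all three families.

The semi-axes of $K$ are at least $c/m_+$, so all the ellipsoids used below have semi-axes at least $cb/m_+\ge c\,m_-^{-3/2}$. This exceeds $m_-^{-2}$, because $m_-\ge\nu(t)\ge C\ln m_-$ forces $m_-$ to be large.

**Case 1: false negatives.** Apply Lemma 2 with $T=S_-$ to the pair $(\varepsilon tB,\,K)$. Here $u=\varepsilon t$, and $p\ge c$ because $t\ge b$. Since $t^{1-q}\ge h^{1-q}=m_+h\ge m_+w(t)$, inequality (8) gives

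$$\Lambda\ge c\min\{t^{1-q},\,m_+w(t)\}\ge c\,\nu(t).$$

The lemma therefore applies, and $\operatorname{vol}W\ge ct$. By (7), every $x\in W$ satisfies

$$D(x)\le4\varepsilon t\le t/2<G_{\mathbf M}(x).$$

As $W\subset\Omega_+$, (H1) gives $\mathrm{FN}(\mathbf M)\ge ct$.

**Case 2: false positives.** Apply Lemma 2 with $T=S_+$ to the pair $(E,\,\varepsilon bB)$, where $E=\varepsilon^2(b/t)K$. Here $p\ge c(b/t)^{rq}$, and $u\ge c\,w(t)\,b/t$ by (8). Hence $pu\ge c\,\Phi(t)$. Since $m_+t^q\le1$, both ellipsoids have volume at most $(b/t)^q/m_+$. Thus

$$\Lambda\ge c\,\Phi(t)\,m_+(t/b)^q=c\,\nu(t),$$

and the lemma gives $\operatorname{vol}W\ge c\,\Phi(t)$. By (7), every $x\in W$ satisfies

$$G_{\mathbf M}(x)\le4\varepsilon^2b<\varepsilon b<D(x).$$

As $W\subset\Omega_-$, (H1) gives $\mathrm{FP}(\mathbf M)\ge c\,\Phi(t)$.

For a seminorm, take the matrix $\mathbf M$ given by John's theorem. The distance to the $r$-th positive then lies between $G_{\mathbf M}$ and $\sqrt q\,G_{\mathbf M}$. Case 1 is unchanged, and Case 2 remains valid because $4\sqrt q\,\varepsilon^2<\varepsilon$. □

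## C Matching Guarantees: Proof of Theorem 2

Write $G=G_{\mathbf M_t}$ and $F=\{v:v^T\mathbf M_tv\le t^2\}$. This ellipsoid has $s$ semi-axes equal to $w$ and $q-s$ equal to $w'\ge w$, so $\operatorname{vol}F=\operatorname{vol}(B)/m_+$. For $x\in\Omega_\pm$, let $\Delta(x)=\operatorname{dist}(\pi x,A_\mp)$. By (H1) and (H2),

$$P_\pm(\Delta\le\rho)\le C\rho\qquad\text{for all }\rho>0.\tag{9}$$

**Tail bounds.** Let $x\in\Omega_+$ and $2\le z\le\sqrt q/w$. The set $zF$ contains the product of an $s$-dimensional ball of radius $zw/2$ and a $(q-s)$-dimensional ball of radius $w'\le1$. Hence

$$P_+(x+zF)\ge c(zw)^sw'^{\,q-s}=cz^s/m_+.$$

If $z>\sqrt q/w$, then $x+zF$ contains $\Omega$, so $G(x)\le zt$ surely. Similarly, for $x\in\Omega_-$ we have $P_-(x+zbB)\ge cz^q/m_-$ when $zb\le\sqrt q$, and $D(x)\le\sqrt q$ surely. By (3), for all $z\ge0$,

$$\mathbb P[G(x)>zt]\le C\exp(-cz)\quad(x\in\Omega_+),\qquad \mathbb P[D(x)\ge zb]\le C\exp(-cz^q)\quad(x\in\Omega_-).\tag{10}$$

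**False negatives.** For $x\in\Omega_+$, we have $D(x)\ge\Delta(x)$. So $x$ is misclassified with probability at most $C\exp(-c\Delta(x)/t)$. Integrating with (9) gives $\mathbb E\,\mathrm{FN}\le Ct$.

**False positives.** Let $x\in\Omega_-$. The event $G(x)\le zb$ requires $r$ positives in $x+(zb/t)F$. This is impossible unless $\Delta(x)\le zwb/t$, and by (3) it has probability at most $C(zb/t)^{rq}$. With (9), we obtain

$$\int\mathbb P[G(x)\le zb]\,dP_-(x)\le C z^{rq+1}\Phi(t).$$

Split according to the integer $j\ge1$ with $(j-1)b\le D(x)<jb$. Since $G(x)$ and $D(x)$ are independent, (10) gives

$$\mathbb E\,\mathrm{FP}\le C\,\Phi(t)\sum_{j\ge1}j^{rq+1}\exp\big(-c(j-1)^q\big)\le C\,\Phi(t).$$

**Absence of false positives.** The function $D$ is 1-Lipschitz, and $\Omega_-$ contains a $b$-net with at most $Cm_-$ points. By (10) and a union bound, with probability at least $1-1/m_-$,

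$$\sup_{\Omega_-}D\le z_0b,\qquad\text{where } z_0=C_0(\ln m_-)^{1/q}.\tag{11}$$

On this event, a false positive requires a positive example $x_1$ with $\Delta(x_1)\le z_0wb/t$, together with $r-1$ other positives in $x_1+2(z_0b/t)F$. By (9), the expected number of such tuples is at most

$$C\,m_+\frac{z_0wb}{t}\Big(\frac{z_0b}{t}\Big)^{(r-1)q}\le C\,\nu(t)(\ln m_-)^r.$$

Markov's inequality completes the proof. □

## D Other Results

### D.1 Proof of Theorem 3

Work on the event of Lemma 2, with $\varepsilon$ and $H$ as in Section B.2. If $\mathbf M\ne0$, the volume of $H(\tau)$ varies continuously from $0$ to $\operatorname{vol}(\sqrt{2q}\,B)\ge1$ as $\tau$ increases. Choose $\tau$ so that $K=H(\tau)$ has volume $c_0/m_+$. As in (8), some direction $e$ has $\ell_e(K)\ge ca$.

Apply Lemma 2 with $T=S_-$ to the pair $(\varepsilon K,K)$. The semi-axes are in the required range, as in Section B.2. Since $m_-\ge m_+$, we have $p\ge c$, and so $pu\ge ca$ and $\Lambda\ge c\,m_+a$. By (7), each $x\in W$ has $r$ negatives within $d_{\mathbf M}$-distance $4\varepsilon\tau\le\tau/2$, while every positive is farther than $\tau/2$. Hence $\mathrm{FN}\ge ca$.

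The shared matrix $\operatorname{diag}(\mathbf I_s,0)$ gives the Euclidean rule for the data projected on $\mathbb R^s$. These data satisfy (H1) and (H2) with $q=s$. Apply Theorem 2 to them with $t=a$, for which $\mathbf M_t=\mathbf I_s$. This gives $\mathbb E\,\mathrm{FN}\le Ca$ and

$$\mathbb E\,\mathrm{FP}\le Ca\,(m_+/m_-)^{(rs+1)/s}\le Ca\,m_+/m_-.\qquad\square$$

### D.2 Proof of Theorem 4

The first row follows from Theorem 3 and Markov's inequality, since $m_+a\ge\sqrt{m_+}$.

**A weighted error.** Put $\bar w=h$ for the scalar family and $\bar w=a$ for the other two one-sided families. Suppose first that $\bar w\ge b$. This always holds for scalars, and it holds for the other families when $\theta\le s/q$. Then $w(t)=\bar w$ on $[b,\bar w]$.

For a weight $1\le\omega\le(\bar w/b)^{rq+1}$, let $\mathcal E_\omega$ be the infimum of $\mathrm{FN}+\omega\,\mathrm{FP}$ over the family. Define

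$$t_0=b\,(m_+\bar w)^{\frac1{(r-1)q+1}},\qquad t_1=b\,(\omega\bar w/b)^{\frac1{rq+2}}.$$

Then $t_1\in[b,\bar w]$, and $t_0/b$ grows as a positive power of $m_-$. For $t\in[b,\bar w]$, formula (1) becomes

$$\nu(t)=(t_0/t)^{(r-1)q+1},\qquad \omega\,\Phi(t)=t\,(t_1/t)^{rq+2}.$$

For the lower bound, take $t=\min\{t_1,\ t_0/(\ln m_-)^2\}$. For large $m_-$, this lies in $[b,\bar w]$ and satisfies $\nu(t)\ge(\ln m_-)^2$ and $\omega\Phi(t)\ge t$. Theorem 1 gives $\mathcal E_\omega\ge ct$ with probability tending to $1$.

For the upper bound, Theorem 2 at $t_1$ gives $\mathcal E_\omega=O_{\mathbb P}(t_1)$. Let $t_2=t_0(\ln m_-)^{r+1}$. If $t_2\le t_1$, then $\nu(t_2)\le(\ln m_-)^{-r-1}$. Theorem 2 at $t_2$ then gives $\mathrm{FP}=0$ with probability tending to $1$, and so $\mathcal E_\omega=O_{\mathbb P}(t_2)$. Altogether,

$$\mathcal E_\omega=\min(t_0,t_1)\,m_-^{o(1)}\quad\text{in probability}.\tag{12}$$

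If $t_1/t_0$ decays as a power of $m_-$, both bounds have order $t_1$. Taking $\omega=1$ gives the stated exponents, and the claim on constant factors, whenever $\bar w\ge b$.

**The constrained family for $\theta>s/q$.** For large $m_-$, we have $a\le b$. Then $\Phi(b)=b$ and $\nu(b)=m_+b\ge m_+a\ge\sqrt{m_+}$. Theorems 1 and 2 at $t=b$ show that the best balanced error has order $b$ in probability. This agrees with $g_s(\theta)=0$.

**The F-Measure.** Let $s=q$ and $\omega=m_-/m_+=(a/b)^q$, which is an admissible weight. With $X=\mathrm{FN}+\omega\,\mathrm{FP}$,

$$\frac{X}{2+X}\ \le\ 1-F_1=\frac{X}{2-\mathrm{FN}+\omega\,\mathrm{FP}}\ \le\ X.$$

The exponents for $1-F_1$ now follow from (12) for the one-sided families, and from Theorem 3 for shared metrics. □

### D.3 Proof of Proposition 1

On the event (11), $D\le\tau$ throughout $\Omega_-$. All values of $d_\tau$ are below $\sqrt2\,\tau$, so a false negative $x$ satisfies $\Delta(x)\le D(x)<\sqrt2\,\tau$.

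For a false positive $x$, some positive example $x'$ satisfies $d_\tau(x,x')\le D(x)\le\tau$. This implies $\Delta(x)\le\|x-x'\|\le\sqrt{2\ln2}\,\tau$. By (9), both error rates are at most $C\tau$. □
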